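# Proximal-Proximal-Gradient Optimization along a Markov Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic proximal-proximal-gradient method (S-PPG) of Ryu and Yin minimizes a sum of smooth and nonsmooth convex terms by reading one uniformly random term per step. Sequential disk reads, cyclic sweeps and random walks on networks deliver the terms along a Markov chain instead. For every irreducible chain on $n$ terms, we determine the optimal number of steps, up to a factor $O(\sqrt{\log n})$ and an additive term logarithmic in the accuracy.

The answer is governed by round-trip times between sets of terms, weighted by the square roots of their sizes. It can differ polynomially from both the mixing time and the hitting time. For transitive reversible chains it is, within the same factor, the time at which two independent trajectories first intersect. The upper bound is attained by a new accelerated method, M-PPG. The lower bound holds for all randomized methods.

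## 1 Introduction

The optimal complexity of minimizing a finite sum is known when the terms are sampled independently [2]. Independent sampling is often unavailable: data on a disk is read in runs, and a token in a network moves only along edges. Ryu and Yin [1] discuss both settings under independent sampling, and they close by asking for cyclic and asynchronous variants of their method. We study what such an access pattern costs when the method is designed for it as well as possible.

Consider the problem
$$
\text{minimize}\quad F(x)=r(x)+\frac1n\sum_{i=1}^n\big(f_i(x)+g_i(x)\big),\qquad x\in\mathbb R^d, \tag{1}
$$
where $n\ge2$ and all functions are closed, convex and proper. Each $f_i$ has an $L$-Lipschitz gradient and each $g_i$ is $G$-Lipschitz, with $L,G\ge0$ not both zero. Some minimizer $x^\star$ satisfies $\|x^\star\|\le R$, and we write $F^\star=F(x^\star)$.

**Access model.** Let $X_1,X_2,\dots$ be an irreducible Markov chain on $\{1,\dots,n\}$ with transition matrix $P$ and stationary law $\pi$. It may be periodic or nonreversible. At step $t$, a method sees $X_t$ and may evaluate $\nabla f_{X_t}$ once and $\mathbf{prox}_{\alpha g_{X_t}}$ once, at any points and with any $\alpha>0$. The method knows $r,P,L,G,R$ and may use randomness. The functions may depend on $P$, but they are fixed before the path is drawn.

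Let $N(\varepsilon)$ be the least number of steps with which some method achieves $F(x)-F^\star\le\varepsilon$ with probability at least $2/3$, for every dimension, instance and initial state.

**Round-trip times.** For disjoint nonempty sets of indices $A$ and $B$, define
$$
\operatorname{cap}(A,B)=\Pr_\pi\big(X_1\in A\text{ and the next visit to }A\cup B\text{ is in }B\big),\qquad T(A,B)=\frac1{\operatorname{cap}(A,B)}.
$$
Thus $T(A,B)$ is the long-run mean duration of a round trip between the two sets. For positive weights $\nu_1,\dots,\nu_n$, write $\nu(A)=\sum_{i\in A}\nu_i$ and set
$$
S(\nu)=\max_{A,B}\ \sqrt{\min\{\nu(A),\nu(B)\}}\ \,T(A,B). \tag{2}
$$
Finally, define
$$
\Phi(\varepsilon)=\frac R{\sqrt\varepsilon}\,\inf_p S(\nu^p),\qquad \nu^p_i=\frac Ln+\frac{G^2}{n^2\varepsilon p_i}, \tag{3}
$$
where $p$ ranges over probability vectors with positive entries. The vector $p$ divides the error allowance among the nonsmooth terms.

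**Contribution of this work.** We prove that $N(\varepsilon)$ is of order $\Phi(\varepsilon)$ for every chain, up to a factor $O(\sqrt{\log n})$ and a logarithmic number of passes over the data.

For transitive chains, $\Phi(\varepsilon)$ is, up to a constant factor, a coefficient depending only on $P$ times
$$
\kappa=R\sqrt{L/\varepsilon}+GR/\varepsilon .
$$
The optimal coefficient has order $\sqrt n$ for independent sampling, $n$ for a cyclic sweep, and $\sqrt{nb}$ for sequential runs of mean length $b$. It has order $n^{2/3}$ for the random walk on the three-dimensional torus. On tori of dimension five or more it has order $\sqrt n$, so polynomially slow mixing can cost nothing in the leading term. In each of these examples the upper and lower coefficients agree up to constants.

## 2 Relationship to other methods

**PPG and S-PPG.** Our method uses the same three operations as the methods of [1], but it is a different iteration. A change is needed, because S-PPG can fail under Markov sampling.

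**Proposition 1.** *For every $n\ge3$ there are linear subspaces $V_1,\dots,V_n\subset\mathbb R^4$ and an initial point with the following property. With $r=f_i=0$ and $g_i$ the indicator function of $V_i$, S-PPG run in cyclic order diverges exponentially for every stepsize.*

**Optimal methods with independent sampling.** Accelerated variance-reduced methods attain the coefficient $\sqrt n$ for smooth sums [3, 4]. Woodworth and Srebro [2] prove that this is optimal, also with proximal oracles, and treat nonsmooth sums by Moreau smoothing. We use the same smoothing.

**Markovian sampling.** Markov chain gradient methods [5, 6] and their accelerated versions [7] have bounds involving a mixing time and a gradient-size or noise term. Walkman [8] and the token methods of [9] use the finite-sum structure on a network.

The closest work is that of Even [10], who proves hitting-time lower bounds and gives an unaccelerated variance-reduced method governed by the hitting time. When each $f_i$ is required to be $L$-smooth, hitting times correspond to singleton sets in (2). Larger sets can give polynomially stronger bounds.

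**Other schedules.** Zhang and Jaillet [11] treat deterministic periodic schedules. Tyurin [12] treats noisy gradients under arbitrary worker speeds. These results concern different models from the correlated random order studied here.

**Borrowed techniques.** The primal recursion of M-PPG is a standard accelerated scheme [13]. Paying for gradient noise with descent is familiar from acceleration under strong growth [14]. Our lower bound splits a chain of hidden vectors between two parties [15], and it uses direct sums and random rotations as in [2]. Capacities of nonreversible chains are studied in [16].

The new ingredients are the correction kernel $H$ below, the lifted objective on which it acts, and the argument that matches its cost to (2).

## 3 Markov PPG

**Smoothing.** Fix $\varepsilon$ and $p$. Set
$$
\nu=\nu^p,\qquad \Lambda=\sum_i\nu_i,\qquad w_i=\nu_i/\Lambda,\qquad \mu_i=n\varepsilon p_i/G^2 .
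$$
Let $\hat g_i(x)=\min_y\{g_i(y)+\|x-y\|^2/(2\mu_i)\}$ be the Moreau envelope. If $G=0$, let $\hat g_i=g_i$. The function
$$
\varphi_i=\frac{f_i+\hat g_i}{nw_i}
$$
is convex and $\Lambda$-smooth. Its gradient costs one call to $\nabla f_i$ and one to $\mathbf{prox}_{\mu_ig_i}$. Since $0\le g_i-\hat g_i\le\mu_iG^2/2$, the function $\hat F=r+\sum_iw_i\varphi_i$ satisfies
$$
F-\varepsilon/2\le\hat F\le F. \tag{4}
$$

**Kernels.** For tables $u=(u_1,\dots,u_n)$ of vectors, let $\langle u,u'\rangle=\sum_iw_iu_i^Tu_i'$, with the associated norm. A kernel is an $n\times n$ array acting by $(Ku)_i=\sum_jK(i,j)w_ju_j$. Products of kernels are compositions, $\circ$ is the entrywise product, and $1$ is the constant kernel. Define
$$
|K|=\max_i\Big(\sum_jK(i,j)^2w_j\Big)^{1/2}.
$$
The operator norm of $K$ is at most $|K|$. Every entry of $KK'$ is at most $|K|\,|K'^T|$ in absolute value.

**An artificial clock.** The method assigns to each step spent at $i$ an independent exponential duration of mean $w_i/\pi_i$. This turns the path into a continuous-time chain $Y$ with generator $Q=\operatorname{diag}(\pi_i/w_i)(P-I)$ and stationary law $w$. Define
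$$
M_t(i,j)=\frac{\Pr_i(Y_t=j)}{w_j},\qquad Z=\int_0^\infty(M_t-1)\,dt,
$$
$$
\Gamma=\max\{|Z|,|Z^T|\},\qquad \rho=\max_i\frac{w_i}{\pi_i}.
$$
Let $W=12\Gamma$ and $\bar M=W^{-1}\int_0^WM_t\,dt$.

**Sampling.** A weight vector $\xi\in\mathbb R^n$ is produced as follows.

1. Wait for the next step of the chain.
2. From the current state $i$, wait for the sum of two independent uniform times on $[0,W]$, reaching a state $j$. Accept with probability $1/(2\bar M^2(i,j))$. Repeat this item until acceptance.
3. Run for a further time $W$. Let $\xi_i$ be the time spent at $i$ in this window, divided by $Ww_i$.

Oracle calls are made only in item 3. Item 1 ensures that no step belongs to two windows.

We will show that $\mathbb E\xi_i=1$ and that $C(i,j)=\operatorname{Cov}(\xi_i,\xi_j)$ does not depend on the past. The *correction kernel* $H$ is the positive semidefinite solution of
$$
H=C+2H^2\circ C,\qquad |H|\le\tfrac12 . \tag{5}
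$$
It depends only on $P$ and $w$, and it can be computed by fixed-point iteration.

**The iteration.** A phase starts with a reference point $\tilde x$. It first reads terms until every index has appeared, and stores $c_i=\nabla\varphi_i(\tilde x)$. It then sets $x^0=z^0=0$ and $u^0=0$. For $k=0,\dots,K-1$, it draws a new $\xi$ and computes
$$
\begin{aligned}
x^{k+1/2}&=(1-\tau_k)x^k+\tau_kz^k,\qquad u^{k+1/2}=(1-\tau_k)u^k\\
y_i&=c_i-16\Lambda u_i^{k+1/2}\\
e_i&=\nabla\varphi_i\big(x^{k+1/2}+u_i^{k+1/2}\big)-y_i\\
z^{k+1}&=\mathbf{prox}_{\gamma_kr}\Big(z^k-\gamma_k\sum_iw_i(y_i+\xi_ie_i)\Big)\\
x^{k+1}&=(1-\tau_k)x^k+\tau_kz^{k+1}\\
u^{k+1}&=u^{k+1/2}-\frac{H(\xi e)}{18\Lambda}.
\end{aligned}\tag{M-PPG}
$$
Here $\tau_k=2/(k+2)$, $\gamma_k=(k+1)/(40\Lambda)$ and $(\xi e)_i=\xi_ie_i$. The vector $e_i$ is needed only when $\xi_i\ne0$. The phase returns $x^K$ as the next reference point.

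The table $y$ predicts the gradients. Through $H$, a prediction error observed at one term also corrects the predictions for terms that were not visited.

The first reference point is $\mathbf{prox}_{r/\Lambda}\big(-\Lambda^{-1}\sum_iw_i\nabla\varphi_i(0)\big)$. We run phases $s=1,\dots,J$ with $K=2^s$, where $J\ge0$ is the least integer with $2^J\ge18R\sqrt{\Lambda/\varepsilon}$. The output is the last reference point.

**Time and space complexity.** The method stores $O(nd+n^2)$ numbers and uses $O(n^2d)$ arithmetic per iteration. Our results count steps of the chain. M-PPG keeps its table centrally, so it is not a token protocol with messages of size $O(d)$. The lower bound does apply to such protocols.

## 4 Convergence

Let $t_{\rm hit}$ be the largest expected time to reach one state from another. Let $t_{\rm cov}$ be the largest expected time to visit all states. Matthews' bound [17] gives $t_{\rm hit}\le t_{\rm cov}\le(1+\log n)\,t_{\rm hit}$. All implied constants in this section are universal.

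**Theorem 1.** *For every irreducible chain and every $\varepsilon>0$,*
$$
\max\Big\{\frac{\Phi(\varepsilon)}{768},\frac{t_{\rm hit}}{16}\Big\}\ \le\ N(\varepsilon)\ \le\ O\Big(\Phi(\varepsilon)\sqrt{\log n}+t_{\rm cov}\log(2+\kappa)\Big).
$$

The theorem follows from the next three results.

### 4.1 Upper bound

**Theorem 2.** *For every $p$, the output of M-PPG satisfies $\mathbb EF(x)-F^\star\le\varepsilon$. The expected number of steps is at most*
$$
72(36\Gamma+\rho)R\sqrt{\Lambda/\varepsilon}+3(J+1)\,t_{\rm cov}.
$$
*If $G=0$ and $F$ is $\sigma$-strongly convex, then a phase with $x^0=z^0=\tilde x$ and $K=\lceil16\sqrt{L/\sigma}\rceil$ at least halves the expected error.*

**Theorem 3.** *For every irreducible chain and every positive probability vector $w$,*
$$
\Gamma^2\le2\Big(1+\log\frac1{\min_iw_i}\Big)S(w)^2 .
$$

### 4.2 Lower bound

**Theorem 4.** *The lower bound in Theorem 1 holds even if the chain starts from $\pi$, the oracles also return function values, and any fixed number of adaptive oracle calls is allowed at each step.*

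A chain is *transitive* if the permutations preserving $P$ act transitively on the states. Write $S_0$ and $\Gamma_0$ for $S(w)$ and $\Gamma$ at the uniform probability vector $w$.

**Corollary 1.** *If $P$ is doubly stochastic, then*
$$
\Omega(\sqrt n\,\kappa)\le N(\varepsilon)\le O\big(\Gamma_0\kappa+t_{\rm cov}\log(2+\kappa)\big).
$$
*If $P$ is transitive, then $N(\varepsilon)=\Omega(S_0\kappa)=\Omega(\Gamma_0\kappa/\sqrt{\log n})$. If $P$ is also a normal matrix, with eigenvalues $1,\lambda_2,\dots,\lambda_n$, then*
$$
\Gamma_0^2=\sum_{k=2}^n\frac1{|1-\lambda_k|^2}. \tag{6}
$$

For lazy, reversible, transitive chains, Peres, Sauerwald, Sousi and Stauffer [18] proved that the square root of (6) has the order of the *intersection time*. This is the expected time until the ranges of two independent trajectories meet, from the worst starting states. The familiar $\sqrt n$ of variance reduction is therefore the birthday-problem case of a general rule. We use [18] only for this interpretation.

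## 5 Applications

The table gives the order of the optimal coefficient of $\kappa$ as $\varepsilon\to0$. Constants may depend on the torus dimension $D$ and on the spectral gap of the expander.

| Access pattern | Coefficient |
|---|---|
| Independent uniform sampling | $\sqrt n$ |
| Walk on a regular expander | $\sqrt n$ |
| Sequential runs of mean length $b\in[1,n]$ | $\sqrt{nb}$ |
| Fixed cyclic sweep | $n$ |
| Walk on a torus, $D\le3$ | $n^{2/D}$ |
| Walk on a torus, $D=4$ | between $\sqrt n$ and $\sqrt{n\log n}$ |
| Walk on a torus, $D\ge5$ | $\sqrt n$ |

**Expanders.** If $P$ is symmetric with spectral gap $\gamma$, then $Z$ has operator norm $1/\gamma$. Hence $\Gamma_0\le\sqrt n/\gamma$, and Corollary 1 gives the first two rows.

**Sequential reads.** Suppose the chain moves from $i$ to $i+1$ modulo $n$ with probability $\theta=1-1/b$, and otherwise jumps to a uniform state. Its nontrivial eigenvalues are $\theta\omega^k$, where $\omega=e^{2\pi\mathrm i/n}$. Hence
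$$
\Gamma_0^2\le\sum_{k=0}^{n-1}|1-\theta\omega^k|^{-2}=\frac{n(1+\theta^n)}{(1-\theta^2)(1-\theta^n)}=O(nb).
$$
Take two disjoint arcs of length $\lceil b/3\rceil$. The chain leaves each at rate at most $2/n$, so $T(A,B)\ge n/2$ and $S_0=\Omega(\sqrt{nb})$.

For the cyclic sweep, (6) equals $(n^2-1)/12$, and two half-circles have $T(A,B)=n$.

**Tori.** For the simple random walk on $\mathbb Z_m^D$, with $n=m^D$, the eigenvalues satisfy $1-\lambda_k\asymp\|k\|^2/m^2$ for integer vectors $k\in(-m/2,m/2]^D$. Formula (6) gives the upper bounds. Two slabs whose widths and separation have order $m$ have capacity $O(m^{-2})$, by the Dirichlet principle with a piecewise linear test function. So $S_0=\Omega(m^2)$, and Corollary 1 gives the lower bounds.

There are two simple reductions to known methods. One full pass per accelerated iteration gives the coefficient $t_{\rm cov}$. Keeping one sample per mixing time gives about $t_{\rm mix}\sqrt n$. For $D=3$ these have order $n\log n$ and $n^{7/6}$, whereas the optimum is $n^{2/3}$.

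**Unequal availability.** Suppose the indices are independent with law $\pi$. Then $T(A,B)=1/\pi(A)+1/\pi(B)$, so $S(\nu)\le2\max_i\sqrt{\nu_i}/\pi_i$. Singletons give the reverse bound, without the factor 2, once the largest weight is lowered to the second largest. Optimizing over $p$ yields
$$
\Phi\asymp\frac{R\sqrt{L/\varepsilon}}{\sqrt n\,\min_i\pi_i}\quad(G=0),\qquad
\Phi\asymp\frac{GR}{n\varepsilon}\Big(\sum_i\pi_i^{-2}\Big)^{1/2}\quad(L=0).
$$
Thus smooth and nonsmooth terms can have different coefficients. This is why (3) contains an optimization over $p$.

## 6 Convergence proofs

### 6.1 Sampling and the correction kernel

**Lemma 1.** *The sampling procedure is well defined. Conditionally on the past, $\xi$ has a fixed law with $\mathbb E\xi_i=1$ and $|C|\le1/3$. Producing $K$ consecutive samples takes at most $K(36\Gamma+\rho)+t_{\rm hit}$ steps in expectation.*

*Proof.* Let $D_t=\int_0^t(M_s-1)\,ds$. Then $D_t=Z-M_tZ=Z-ZM_t$. The rows of $M_tZ$ are convex combinations of rows of $Z$. Since $w$ is stationary, the columns of $ZM_t$ are convex combinations of columns of $Z$. Therefore $|D_t|,|D_t^T|\le2\Gamma$.

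We have $\bar M=1+D_W/W$, and the product of $D_W$ with the constant kernel is zero on either side. Hence $\bar M^2=1+D_W^2/W^2$. Every entry of this kernel is at least $1-4\Gamma^2/W^2>1/2$, so the acceptance probabilities are valid.

From any state, a trial reaches $j$ and accepts with probability $w_j/2$. The window therefore starts with law $w$, independently of the history before the procedure began. This gives $\mathbb E\xi_i=1$ and
$$
C=\frac1{W^2}\int_0^W(D_t+D_t^T)\,dt,\qquad |C|\le\frac{4\Gamma}W=\frac13 .
$$

The three items take expected artificial time at most $\rho$, $2W$ and $W$. To convert time into steps, let $h_j(i)$ be the expected number of steps from $i$ to $j$, and set $V=\sum_jw_jh_j$. Then $0\le V\le t_{\rm hit}$.

The mean return time to $j$ is $1/\pi_j$, so $(P-I)h_j=\mathbf 1_{\{j\}}/\pi_j-1$. It follows that $(QV)_i=1-\pi_i/w_i$. Steps occur at rate $\pi_i/w_i$ in state $i$. By Dynkin's formula, the expected number of steps up to an integrable stopping time exceeds its expected duration by at most $t_{\rm hit}$. ∎

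**Lemma 2.** *Equation (5) has a positive semidefinite solution. For every fixed table $e$,*
$$
\mathbb E\Big\|\sum_iw_i(\xi_i-1)e_i\Big\|^2\le\langle e,He\rangle,\qquad
\mathbb E\|H(\xi e)\|^2\le\langle e,He\rangle. \tag{7}
$$

*Proof.* Consider the map $H\mapsto C+2H^2\circ C$ on symmetric positive semidefinite kernels with $|H|\le1/2$. Its values are positive semidefinite by the Schur product theorem. Entries of $H^2$ are at most $1/4$ in absolute value, so the image has $|\cdot|$-norm at most $\frac32|C|\le\frac12$.

For two such kernels, entries of $H^2-H'^2$ are at most $(|H|+|H'|)\,|H-H'|\le|H-H'|$ in absolute value. The map is thus a contraction with factor $2/3$, and it has a fixed point.

The first expectation in (7) equals $\langle e,Ce\rangle$, and $C\preceq H$. The second equals $\langle e,(H^2+H^2\circ C)e\rangle$. Here $H^2\preceq H/2$ and $H^2\circ C=(H-C)/2\preceq H/2$. ∎

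### 6.2 Analysis of M-PPG

For one phase, define the jointly convex function
$$
\psi(x,u)=\sum_iw_i\big(\varphi_i(x+u_i)-c_i^Tu_i+8\Lambda\|u_i\|^2\big),
$$
and let $\Psi(x,u)=r(x)+\psi(x,u)$. Note that $\Psi(x,0)=\hat F(x)$. The next lemma shows that the descent in $u$ pays for all the noise in the step for $x$.

**Lemma 3.** *A phase satisfies $\mathbb E\Psi(x^K,u^K)\le\hat F(x^\star)+40\Lambda\|z^0-x^\star\|^2/K^2$.*

*Proof.* Condition on the history before iteration $k$, and write $\tau=\tau_k$. Let $\psi_0$ and $q$ be the value and the $x$-gradient of $\psi$ at $(x^{k+1/2},u^{k+1/2})$. The $u$-gradient there is $e$, and $q=\sum_iw_i(y_i+e_i)$. The estimator $\hat q=\sum_iw_i(y_i+\xi_ie_i)$ has mean $q$.

Put $a=x^{k+1}-x^{k+1/2}=\tau(z^{k+1}-z^k)$ and $b=u^{k+1}-u^{k+1/2}$. Smoothness gives
$$
\psi(x^{k+1},u^{k+1})\le\psi_0+q^Ta+\langle e,b\rangle+\Lambda\|a\|^2+9\Lambda\|b\|^2 .
$$
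By (7) and Young's inequality,
$$
\mathbb E\big[\langle e,b\rangle+9\Lambda\|b\|^2\big]\le-\frac{\langle e,He\rangle}{36\Lambda},\qquad
\mathbb E\big[(q-\hat q)^Ta\big]\le\frac{\langle e,He\rangle}{36\Lambda}+9\Lambda\,\mathbb E\|a\|^2 .
$$
The terms containing $H$ cancel, leaving
$$
\mathbb E\psi(x^{k+1},u^{k+1})\le\psi_0+\mathbb E\big[\hat q^Ta+10\Lambda\|a\|^2\big]. \tag{8}
$$

Let $\eta_k=\tau/(2\gamma_k)=40\Lambda/((k+1)(k+2))$, so that $\eta_k\ge10\Lambda\tau^2$. Optimality of the proximal step gives
$$
\hat q^Ta+10\Lambda\|a\|^2+\tau r(z^{k+1})\le\tau\hat q^T(x^\star-z^k)+\tau r(x^\star)+\eta_k\big(\|z^k-x^\star\|^2-\|z^{k+1}-x^\star\|^2\big).
$$
By convexity,
$$
\psi_0+\tau q^T(x^\star-z^k)\le\psi\big((1-\tau)x^k+\tau x^\star,(1-\tau)u^k\big)\le(1-\tau)\psi(x^k,u^k)+\tau\psi(x^\star,0).
$$
Combine these inequalities with (8) and $r(x^{k+1})\le(1-\tau)r(x^k)+\tau r(z^{k+1})$, and take total expectations. With $E_k=\mathbb E\Psi(x^k,u^k)-\hat F(x^\star)$, we obtain
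$$
(k+1)(k+2)E_{k+1}\le k(k+1)E_k+40\Lambda\,\mathbb E\big[\|z^k-x^\star\|^2-\|z^{k+1}-x^\star\|^2\big].
$$
The term containing $E_0$ is absent because $\tau_0=1$. Summing over $k$ proves the lemma. ∎

*Proof of Theorem 2.* Let $\Delta(x)=\hat F(x)-F^\star+\varepsilon/2$. By (4), $\Delta(x)\ge F(x)-F^\star\ge0$.

A convex $\Lambda$-smooth function satisfies
$$
\varphi(x)\ge\varphi(m)+\nabla\varphi(m)^T(x-m)+\frac{\|\nabla\varphi(x)-\nabla\varphi(m)\|^2}{2\Lambda}.
$$
Apply this to $x$ and to $\tilde x$, with $m=(x+\tilde x)/2$, and add. Convexity of $r$ then gives
$$
\sum_iw_i\|\nabla\varphi_i(x)-c_i\|^2\le4\Lambda\big(\hat F(x)+\hat F(\tilde x)-2\hat F(m)\big)\le4\Lambda\big(\Delta(x)+\Delta(\tilde x)\big).
$$
Linearizing $\varphi_i$ at $x$ and minimizing over $u_i$, we get
$$
\Psi(x,u)\ge\hat F(x)-\frac1{32\Lambda}\sum_iw_i\|\nabla\varphi_i(x)-c_i\|^2\ge\hat F(x)-\frac{\Delta(x)+\Delta(\tilde x)}8 .
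$$
Lemma 3 and $\hat F(x^\star)\le F^\star$ now yield
$$
\mathbb E\Delta(x^K)\le\frac17\Delta(\tilde x)+\frac47\varepsilon+\frac{320\Lambda\|z^0-x^\star\|^2}{7K^2}. \tag{9}
$$

The first reference point is a proximal-gradient step from $0$, so it has $\Delta\le\varepsilon/2+\Lambda R^2/2$. By (9) and induction, the point after phase $s$ satisfies
$$
\mathbb E\Delta\le\tfrac23\varepsilon+108\Lambda R^24^{-s}.
$$
For $s=J$ this is at most $\varepsilon$.

There are fewer than $72R\sqrt{\Lambda/\varepsilon}$ iterations in total. There are also $J+1$ full gradient evaluations, each taking at most $t_{\rm cov}+1$ steps in expectation. Lemma 1 gives the stated count.

If $G=0$, then $\hat F=F$ and $\Lambda=L$. The same argument gives (9) with $\Delta=F-F^\star$ and without the term in $\varepsilon$. The last assertion follows from $\|\tilde x-x^\star\|^2\le2\Delta(\tilde x)/\sigma$. ∎

### 6.3 Round-trip analysis

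*Proof of Theorem 3.* Let $P^*$ be the time reversal of $P$, with capacity $\operatorname{cap}^*$. Reversing paths shows that $\operatorname{cap}^*(B,A)=\operatorname{cap}(A,B)$.

Let $v_i$ be the probability that the reversed chain started at $i$ hits $B$ before $A$. Put $\zeta_i=\pi_i((I-P^*)v)_i$. This signed measure vanishes outside $A\cup B$. It is nonnegative on $B$ with mass $\operatorname{cap}^*(B,A)$, and nonpositive on $A$ with mass $-\operatorname{cap}^*(A,B)$. Its total mass is zero. Hence capacity is symmetric in $A,B$ and is unchanged by time reversal.

Fix $j$ and let $h=Z(\cdot,j)$. Integrating $\frac d{dt}M_t(\cdot,j)=QM_t(\cdot,j)$ gives $\pi_i((I-P)h)_i=\mathbf 1_{\{i=j\}}-w_i$. Therefore
$$
\operatorname{cap}(A,B)\Big(\min_Bh-\max_Ah\Big)\le\sum_i\zeta_ih_i=\sum_i\pi_iv_i((I-P)h)_i=v_j-\sum_iw_iv_i\le1. \tag{10}
$$

Let $m$ be a median of $h$ under $w$. For $h_i>m$, take $A=\{h\le m\}$ and $B_i=\{h\ge h_i\}$. Then $w(B_i)\le w(A)$, and (10) gives
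$$
(h_i-m)^2\le T(A,B_i)^2\le\frac{S(w)^2}{w(B_i)}.
$$
Order these indices by decreasing $h_i$. Each $w(B_i)$ is at least the corresponding partial sum of the weights. Comparison with $\int dt/t$ gives
$$
\sum_{i:\,h_i>m}\frac{w_i}{w(B_i)}\le1+\log\frac1{\min_iw_i}.
$$
The indices with $h_i<m$ are handled in the same way. Since $\sum_iw_ih_i=0$,
$$
\sum_iw_ih_i^2\le\sum_iw_i(h_i-m)^2\le2\Big(1+\log\frac1{\min_iw_i}\Big)S(w)^2 .
$$
This bounds the columns of $Z$. The reversed chain has kernel $Z^T$ and the same capacities, so the rows satisfy the same bound. ∎

*Proof of the upper bound in Theorem 1.* Choose $p$ within a factor 2 of the infimum in (3), and average it with the uniform vector. This increases $S(\nu^p)$ by a factor of at most $\sqrt2$ and ensures $p_i\ge1/(2n)$. Consequently $\min_iw_i\ge1/(2n^2)$ and $\Lambda\le L+2G^2/\varepsilon$.

For each $i$, some $j\ne i$ has $p_j\le2/n\le4p_i$, and hence $w_j\ge w_i/4$. Since $T(\{i\},\{j\})\ge1/\pi_i$, we get $\rho\le2S(w)$.

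Also $\sqrt\Lambda\,S(w)=S(\nu^p)$. Theorems 2 and 3 therefore give the claimed bound for the expected number of steps, with expected error at most $\varepsilon$. Run the method at accuracy $\varepsilon/6$ and stop it after six times that bound on the steps. Markov's inequality and $\Phi(\varepsilon/6)\le6\Phi(\varepsilon)$ finish the proof. ∎

*Proof of Corollary 1.* For uniform $p$ we have $w=\pi$ and $\rho=1$. The matrix $Z/n$ has eigenvalues $0$ and $(1-\lambda_k)^{-1}$. Its Frobenius norm is at most $\Gamma_0$, with equality for transitive chains. This proves $\Gamma_0\ge1/2$ and (6). The upper bound follows from Theorem 2 as above.

For any $p$, two indices have $p_i\le2/n$, and their round-trip time is at least $n$. Hence $\Phi=\Omega(\sqrt n\,\kappa)$.

For a transitive chain, apply a uniformly random symmetry to a pair attaining $S_0$. By Markov's inequality, some image $(A,B)$ has $p(A)\le3|A|/n$ and $p(B)\le3|B|/n$. Cauchy–Schwarz gives $\sum_{i\in A}1/p_i\ge n|A|/3$, so
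$$
\nu^p(A)\ge\frac{|A|}n\Big(L+\frac{G^2}{3\varepsilon}\Big),
$$
and likewise for $B$. Thus $\Phi=\Omega(S_0\kappa)$. Apply Theorems 4 and 3. ∎

### 6.4 Lower bound analysis

*Proof of Theorem 4.* Consider a method that uses $N$ steps and succeeds with probability at least $2/3$ on every instance, with the chain started from $\pi$. Call $t\le N$ a *crossing* from $A$ to $B$ if $X_t\in A$ and the next visit to $A\cup B$ is in $B$. The expected number of crossings is $N\operatorname{cap}(A,B)$.

**Step 1: short runs fail.** Suppose $N\operatorname{cap}(A,B)<1/16$ for some pair. The path visits both sets with probability less than $1/8$. Some fixed index $i$ is therefore missed with probability at least $7/16$.

Let $r$ be the indicator of the ball of radius $R$. Let $f_i(x)=(4n\varepsilon/R)\,a^Tx$ for a uniformly random unit vector $a$, and let all other terms vanish. When $i$ is missed, the output is independent of $a$. Its error then exceeds $\varepsilon$ with probability tending to one as $d\to\infty$, which is a contradiction. Hence
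$$
N\operatorname{cap}(A,B)\ge1/16\quad\text{for all }A,B. \tag{11}
$$
For singletons, $T(\{i\},\{j\})$ is the sum of the two expected hitting times. So $N\ge t_{\rm hit}/16$.

Now write $\Phi=\Phi(\varepsilon)$, and suppose for contradiction that $N\le\Phi/768$.

**Step 2: a mixture of pairs.** A *route* consists of a disjoint pair $A,B$ and vectors $\alpha,\beta\in\mathbb R^n_{\ge0}$ supported on $A\cup B$, with
$$
\sum_{i\in A}(\alpha_i+\beta_i)=\sum_{i\in B}(\alpha_i+\beta_i)=1 .
$$
Its cost vector $U\in\mathbb R^{n+1}_{\ge0}$ is
$$
U_0=\operatorname{cap}(A,B)^2\sum_i\frac{n\alpha_i^2}L,\qquad U_i=\operatorname{cap}(A,B)^2\,\frac{n^2\varepsilon\beta_i^2}{G^2}.
$$
If $L=0$ or $G=0$, we require $\alpha=0$ or $\beta=0$, respectively, and set the corresponding costs to zero.

Let $\vartheta=R^2/(\varepsilon\Phi^2)$. Given a positive probability vector $(q_0,\dots,q_n)$, set $p_i=q_i/(1-q_0)$ and $\nu=\nu^p$. Choose $A,B$ attaining $S(\nu)$. On $A$, take
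$$
\alpha_i=\frac{L}{n\,\nu(A)},\qquad \beta_i=\frac{G^2}{n^2\varepsilon p_i\,\nu(A)},
$$
and do likewise on $B$. This route satisfies
$$
q^TU\le U_0+\sum_{i=1}^np_iU_i=\operatorname{cap}(A,B)^2\Big(\frac1{\nu(A)}+\frac1{\nu(B)}\Big)\le\frac2{S(\nu)^2}\le2\vartheta .
$$

It follows that some convex combination of cost vectors is below $3\vartheta$ in every coordinate. Otherwise, separation would give a probability vector $q$ with $q^TU\ge3\vartheta$ for every route. Mixing $q$ with the uniform vector, with weight $1/10$ on the latter, would contradict the last display.

We obtain finitely many routes $(A_j,B_j,\alpha_j,\beta_j)$ and probabilities $\lambda_j$. With $\operatorname{cap}_j=\operatorname{cap}(A_j,B_j)$, they satisfy
$$
n\sum_{i,j}\lambda_j\operatorname{cap}_j^2\alpha_{ji}^2\le\frac{3LR^2}{\varepsilon\Phi^2},\qquad
n^2\sum_j\lambda_j\operatorname{cap}_j^2\beta_{ji}^2\le\frac{3G^2R^2}{\varepsilon^2\Phi^2}\quad\text{for all }i. \tag{12}
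$$

**Step 3: the instance.** Set
$$
K_j=\lceil16N\operatorname{cap}_j\rceil,\qquad s_j=\frac{4\varepsilon}R\sqrt{(2K_j+1)\lambda_j}.
$$
By (11), $K_j\le32N\operatorname{cap}_j$. Choose a uniformly random orthonormal family $(a_{jk})$ in $\mathbb R^d$, indexed by all $j$ and $0\le k\le2K_j$. For a small $\delta>0$, define the links
$$
\ell_{jk}(x)=\max\big\{(a_{j,k-1}-a_{jk})^Tx,\ \delta(\|x\|+R)\big\},\qquad 1\le k\le2K_j .
$$
Indices in $A_j$ own the odd links of route $j$, and indices in $B_j$ own the even links. Define
$$
\chi_i^\alpha=n\sum_js_j\alpha_{ji}\sum_{k\text{ owned by }i}\ell_{jk},
$$
and define $\chi_i^\beta$ in the same way. Let $g_i=\chi_i^\beta$. Let $f_i$ be the Moreau envelope of $\chi_i^\alpha$ with parameter $1/L$, or zero if $L=0$. Let $r(x)=-\sum_js_ja_{j0}^Tx$ on the ball of radius $R$, and $+\infty$ outside it.

The difference vectors in the links owned by one index are orthogonal and have norm $\sqrt2$. So $\chi_i^\beta$ is Lipschitz with constant at most
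$$
n\Big(\sum_j2K_js_j^2\beta_{ji}^2\Big)^{1/2}+O(\delta),
$$
and similarly for $\chi_i^\alpha$. Here and below, the constant in $O(\delta)$ does not depend on $d$ or on the orthonormal family. We have
$$
2K_js_j^2\le\frac{96\varepsilon^2\lambda_jK_j^2}{R^2}\le\frac{\varepsilon^2\Phi^2}{6R^2}\,\lambda_j\operatorname{cap}_j^2 .
$$
By (12), $g_i$ is Lipschitz with constant $G/\sqrt2+O(\delta)$, and it vanishes if $G=0$. The instance is therefore admissible for small $\delta$.

The envelope of an $\ell$-Lipschitz function lies below it by at most $\ell^2/(2L)$. So (12) also gives $0\le\frac1n\sum_i(\chi_i^\alpha-f_i)\le\varepsilon/4+O(\delta)$. For small $\delta$, on the ball,
$$
F_0-\frac\varepsilon2\le F\le F_0,\qquad F_0(x)=\sum_js_j\Big(-a_{j0}^Tx+\sum_{k=1}^{2K_j}\ell_{jk}(x)\Big). \tag{13}
$$

**Step 4: information advances only by crossings.** Give each route a level, initially $0$. At the start of a step, raise its level from $l$ to $l+1$ if the current index owns link $l+1$. Call $a_{jk}$ *revealed* when $k$ is at most the level of route $j$. Levels depend only on the path. After the update, every link above the level that the current index owns involves two unrevealed vectors.

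Fix the path and the method's random seed. Consider an ideal run in which each oracle replaces the links above the current levels by $\delta(\|x\|+R)$. Each answer is determined by the local behavior of $\chi_i^\alpha$ or $\chi_i^\beta$ at one *evaluation point*:

- For a query to $f_i$ at $x$, it is $\mathbf{prox}_{\chi_i^\alpha/L}(x)$.
- For a proximal query to $g_i$, it is the returned point.
- For a value query to $g_i$, it is the query point.

In the ideal run, each evaluation point $x$ depends only on the vectors revealed so far. Given those vectors, an unrevealed $a_{jk}$ is uniform on the unit sphere of their orthogonal complement. With $d_0=\sum_j(2K_j+1)$, Chebyshev's inequality gives
$$
\Pr\big(|a_{jk}^Tx|>\delta\|x\|/2\big)\le\frac4{\delta^2(d-d_0)}.
$$
The same bound holds for the output. By a union bound, none of these events occurs, with probability tending to one as $d\to\infty$.

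On that event, the true and modified functions agree near every evaluation point. Proximal subproblems are strongly convex, so their minimizers agree as well. By induction on the queries, the true run equals the ideal run.

**Step 5: the remaining error.** Call route $j$ *complete* if its final level is $2K_j$. This requires $K_j$ crossings from $A_j$ to $B_j$, so it has probability at most $1/16$. With probability at least $3/4$, the complete routes have total weight $\sum\lambda_j\le1/4$.

Let $x$ be the output, which we may assume lies in the ball. By telescoping, the $j$th bracket in (13) is at least $-a_{jk}^Tx$ for every $k$. For an incomplete route, take $k=2K_j$ to get the lower bound $-\delta R$. For a complete route, average over $k$ to get $-\|x_{(j)}\|/\sqrt{2K_j+1}$, where $x_{(j)}$ is the projection of $x$ onto the span of that route's vectors. Cauchy–Schwarz gives
$$
F_0(x)\ge-4\varepsilon\Big(\sum_{j\text{ complete}}\lambda_j\Big)^{1/2}-O(\delta)\ge-2\varepsilon-O(\delta).
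$$

On the other hand, the point
$$
x'=R\sum_j\sqrt{\frac{\lambda_j}{2K_j+1}}\ \sum_{k=0}^{2K_j}a_{jk}
$$
has norm $R$ and satisfies $F_0(x')=-4\varepsilon+O(\delta)$. By (13), $F(x)-F^\star\ge\frac32\varepsilon-O(\delta)>\varepsilon$ for small $\delta$.

For large $d$, the method therefore fails with probability greater than $1/3$, on average over the orthonormal family. It then does so for some fixed family, which is a contradiction. ∎

### 6.5 Cyclic S-PPG

*Proof of Proposition 1.* Identify $\mathbb R^4$ with $\mathbb C^2$. Let $\omega=e^{2\pi\mathrm i/n}$ and $D=\operatorname{diag}(1,\omega)$. For small $s>0$, let $\Pi$ project onto the complex span of $(\sqrt{1-s^2},s)$. Let $V_k$ be the range of $\Pi_k=D^k\Pi D^{-k}$.

Write $z_k$ for the vector that cyclic S-PPG stores at step $k$. For every stepsize, the iteration of [1] is
$$
z_k=(I-\Pi_k)z_{k-n}+(2\Pi_k-I)\bar z_k,\qquad \bar z_k=\frac1n\sum_{l=1}^nz_{k-l}.
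$$
We seek a solution $z_k=\lambda^kD^kb$ with $|\lambda|>1$. Put $\eta=1-\lambda^{-n}$. Then $\bar z_k=\lambda^kD^kx$, where $n(\lambda D-I)x=\eta b$. The recursion is equivalent to
$$
\big(n(\lambda D-I)+I-(1+\eta)\Pi\big)x=0 .
$$
With $a_1=n(\lambda-1)+1$ and $a_2=n(\lambda\omega-1)+1$, the determinant of this matrix is
$$
a_2(a_1-1-\eta)+s^2(1+\eta)(a_2-a_1).
$$
Substitute $\lambda=1+st$ and divide by $s^2$. The resulting expression is analytic near $s=0$. At $s=0$ it vanishes exactly when
$$
\tfrac12n(n+1)(\zeta+1)t^2+\zeta=0,\qquad \zeta=n(\omega-1).
$$
For $n\ge3$, the number $\zeta/(\zeta+1)$ is not real. One of the two simple roots therefore has positive real part. By the implicit function theorem, for small $s>0$ there is a solution with $|\lambda|>1$ and $x\ne0$. The primal iterates $\bar z_k$ then grow exponentially. ∎

## 7 Conclusion and future work

We characterized the number of steps needed to minimize a sum of smooth and proximable convex terms along any irreducible Markov chain. The same round-trip quantity controls the lower bound and the cost of M-PPG.

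The general bounds differ by $O(\sqrt{\log n})$ in the leading term, and we have not closed this gap. The four-dimensional torus is a concrete test case. It also remains open whether the same rates can be attained without knowing $P$, or by a token that carries only $O(d)$ numbers.
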